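# A Short Proof of the Generalization Error Bound for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy (2005) bounded the generalization error of Q-learning with function approximation when the only data are a batch of finite horizon trajectories. We give a short, self-contained proof of this bound, with its stated constants and sample size condition. One backward induction, based on the triangle inequality, replaces the advantage decomposition, the change of measure and the quadratic recursion of the original argument. The proof also reduces the dependence of the sample size on the accuracy from $\varepsilon^{-4}$ to $\varepsilon^{-2}$, apart from the covering number.

**Keywords:** batch Q-learning, backward induction, covering numbers, symmetrization

## 1. Introduction

Suppose that patients in a trial are randomized to treatment at several successive stages, and that their records are later used to choose a treatment policy. Batch Q-learning fits one regression per stage, beginning with the last, and recommends the action with the largest fitted value. The regressions control squared error under the randomization used in the trial. The investigator, however, cares about the total reward under the recommended policy.

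Theorem 1 of Murphy (2005) connects these two quantities for general approximation spaces and without a Markov assumption. Her proof writes a difference of values as a sum of advantages (Kakade, 2003) and moves this sum to the training distribution by importance weighting. It then expands differences of squared errors, solves a recursion of quadratic inequalities, and quotes a uniform law of large numbers from Anthony and Bartlett (1999).

The contribution of this paper is a simpler proof. We compare the values of both policies with the maximum of the fitted Q-function. Under the training distribution, the sum of the two discrepancies obeys a linear recursion (Lemma 1). This replaces everything that precedes the uniform law in the original proof. We also prove the sampling bound directly (Lemma 2), so no result from learning theory is assumed.

Several ingredients come from earlier work. Comparing policies through the fitted maximum is the device behind Theorem 2 of Xie and Jiang (2020), who follow it with a change of measure. Their guarantee for squared loss, like those of Munos and Szepesvári (2008) and Chen and Jiang (2019), requires good approximation of the Bellman updates of all functions in the class, and so does not give Murphy's bound. The closest argument we know is that of Laidlaw et al. (2024). They analyze fitted Q-iteration under uniform exploration using a regression inequality with leading constant slightly above one, as we do, but their algorithm collects new data for each decision rule. Our Lemma 2 uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Fast rates for squared loss in terms of covering numbers go back at least to Lee, Bartlett and Williamson (1996).

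Sections 2 and 3 fix the notation. Section 4 contains the induction, and Section 5 proves the theorem.

## 2. Preliminaries

A trajectory is $Z=(O_0,A_0,\ldots,O_T,A_T,O_{T+1})$, with observations $O_t$ and actions $A_t$ from a finite set. The history at time $t$ is $H_t=(O_0,A_0,\ldots,A_{t-1},O_t)$. The reward $R_t\in[0,1]$ is a function of $H_{t+1}$. The law of $O_{t+1}$ given $(H_t,A_t)$ is arbitrary, and is the same for every policy.

The training set consists of independent trajectories $Z_1,\ldots,Z_n$ generated by an exploration policy with
$$p_t(a\mid H_t)\ge L^{-1}\quad\text{for all } t \text{ and } a .$$
We write $E$ for expectation under this policy, $\|\cdot\|$ for the corresponding $L_2$ norm, and $E_n$ for the average over the training set. As usual, all functions and suprema below are assumed measurable.

Since $\max_a h(H_t,a)^2\le L\sum_a p_t(a\mid H_t)h(H_t,a)^2$, every function $h$ satisfies
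$$\big\|\max_a|h(H_t,a)|\big\|\le L^{1/2}\,\|h(H_t,A_t)\|. \tag{1}$$
This inequality, which Murphy also uses, is all that we need from the exploration policy.

A policy $\pi$ takes action $\pi_t(H_t)$ at time $t$. Its Q-functions and value functions are given by $V_{\pi,T+1}=0$ and
$$Q_{\pi,t}(H_t,A_t)=E[R_t+V_{\pi,t+1}(H_{t+1})\mid H_t,A_t],\qquad V_{\pi,t}(H_t)=Q_{\pi,t}(H_t,\pi_t(H_t)).$$
Thus $V_\pi=V_{\pi,0}\in[0,T+1]$ is the expected total reward given $O_0$. We omit the arguments $H_t$ and $(H_t,A_t)$ when they are clear.

## 3. Batch Q-Learning

Let $\mathcal Q_0,\ldots,\mathcal Q_T$ be uniformly bounded approximation spaces, and let $\mathcal Q_{T+1}=\{0\}$. For functions $Q_t\in\mathcal Q_t$ put
$$U_t=\max_aQ_t(H_t,a),\qquad Err_{n,Q_{t+1}}(Q_t)=E_n(R_t+U_{t+1}-Q_t)^2 .$$
Batch Q-learning minimizes these errors in the order $t=T,\ldots,0$. The regression function at stage $t$ is
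$$G_t=E[R_t+U_{t+1}\mid H_t,A_t],$$
which need not belong to $\mathcal Q_t$.

Throughout, $(Q_t)$ and $(\tilde Q_t)$ are any two sequences from the approximation spaces. The policies $\pi$ and $\tilde\pi$ are greedy for them: $\pi_t(H_t)$ maximizes $Q_t(H_t,\cdot)$ and $\tilde\pi_t(H_t)$ maximizes $\tilde Q_t(H_t,\cdot)$. The functions $U_t$ and $G_t$ always refer to the first sequence. Define
$$d_t=\|Q_t-G_t\|,\qquad \tilde d_t=\|\tilde Q_t-G_t\|,\qquad m_t=\|\tilde Q_t-Q_{\tilde\pi,t}\|,$$
$$s_t=\Big[\big(Err_{n,Q_{t+1}}(Q_t)-Err_{n,Q_{t+1}}(\tilde Q_t)\big)^+\Big]^{1/2}.$$
The residual $R_t+U_{t+1}-G_t$ is orthogonal to functions of $(H_t,A_t)$, so
$$E(R_t+U_{t+1}-Q_t)^2-E(R_t+U_{t+1}-\tilde Q_t)^2=d_t^2-\tilde d_t^{\,2}. \tag{2}$$

## 4. Generalization Error

The following lemma bounds the difference in values whenever each $Q_t$ approximates $G_t$ nearly as well as $\tilde Q_t$ does.

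**Lemma 1.** *If $d_t\le\frac54(\tilde d_t+\gamma_t)$ for $t=0,\ldots,T$, then*
$$\|V_{\tilde\pi}-V_\pi\|\le L^{1/2}\sum_{t=0}^T\Big(\tfrac72L^{1/2}\Big)^t\Big(\tfrac52\gamma_t+\tfrac92m_t\Big).$$

**Proof.** Let $u_t=\|U_t-V_{\pi,t}\|$ and $\tilde u_t=\|U_t-V_{\tilde\pi,t}\|$. Conditional expectation does not increase the norm, so
$$\|G_t-Q_{\pi,t}\|\le u_{t+1},\qquad \tilde d_t\le m_t+\|G_t-Q_{\tilde\pi,t}\|\le m_t+\tilde u_{t+1}.$$
Because the policies are greedy,
$$|U_t-V_{\pi,t}|\le\max_a|Q_t-Q_{\pi,t}|,\qquad |U_t-V_{\tilde\pi,t}|\le\max_a|Q_t-\tilde Q_t|+\max_a|\tilde Q_t-Q_{\tilde\pi,t}|.$$
Apply (1), and then the triangle inequality through $G_t$:
$$\begin{aligned}
u_t+\tilde u_t&\le L^{1/2}\big[(d_t+u_{t+1})+(d_t+\tilde d_t+m_t)\big]\\
&\le L^{1/2}\big[\tfrac52\gamma_t+\tfrac72\tilde d_t+m_t+u_{t+1}\big]\\
&\le L^{1/2}\big[\tfrac52\gamma_t+\tfrac92m_t+\tfrac72(u_{t+1}+\tilde u_{t+1})\big].
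\end{aligned}$$
Iterate from $u_{T+1}=\tilde u_{T+1}=0$ and use $\|V_{\tilde\pi}-V_\pi\|\le u_0+\tilde u_0$. ∎

## 5. A Finite Sample Bound on the Average Generalization Error

Let $F$ be a probability distribution whose density with respect to the law of $O_0$ is at most $M$. Necessarily $M\ge1$. Let
$$\mathcal F=\big\{\max_aQ_{t+1}(H_{t+1},a)-Q_t(H_t,A_t):\ Q_t\in\mathcal Q_t,\ Q_{t+1}\in\mathcal Q_{t+1},\ 0\le t\le T\big\},$$
and let $M'>0$ be a uniform bound on $|f|$ for $f\in\mathcal F$.

The covering number $N_1(\alpha,\mathcal F,k)$ is the least $N$ with the following property. For any trajectories $z_1,\ldots,z_k$, not necessarily distinct, the vectors $(f(z_1),\ldots,f(z_k))$, $f\in\mathcal F$, can be covered by $N$ balls of radius $\alpha$ in the metric $k^{-1}\sum_j|x_j-y_j|$.

**Theorem 1** (Murphy, 2005). *Let $\varepsilon,\delta>0$, and suppose that*
$$4(T+1)\,N_1\!\left(\frac{\varepsilon^2}{32M'(16L)^{T+2}},\mathcal F,2n\right)\exp\left\{-\frac{\varepsilon^4n}{32(M')^2(16L)^{2(T+2)}}\right\}\le\delta. \tag{3}$$
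*Then with probability at least $1-\delta$, simultaneously for all sequences $(Q_t)$ and $(\tilde Q_t)$ from the approximation spaces,*
$$\begin{aligned}
\int|V_{\tilde\pi}-V_\pi|\,dF\le{}&6ML^{1/2}\sum_{t=0}^T\Big[\sum_{i=t}^T16^{i-t}L^is_i^2\Big]^{1/2}+12ML^{1/2}\varepsilon\\
&+6ML^{1/2}\sum_{t=0}^T\sum_{i=t}^T16^{(i-t)/2}L^{i/2}m_i .
\end{aligned}\tag{4}$$

From here on we abbreviate
$$\rho=\varepsilon(16L)^{-(T+2)/2},\qquad \alpha=\rho^2/(32M'),\qquad N=N_1(\alpha,\mathcal F,2n).$$
All that we need from the training set is the inequality
$$d_t\le\tfrac54(\tilde d_t+s_t+12\rho). \tag{5}$$

**Remarks:**

1. Murphy quotes a uniform law for the event that every empirical error is within $\rho^2$ of its expectation. On that event (2) gives $d_t^2\le\tilde d_t^{\,2}+s_t^2+2\rho^2$, and (5) follows at once. A reader who accepts that quotation can skip Lemma 2 and the appendix. We include them because Hoeffding's inequality for a loss with range $(1+M')^2$ puts $(1+M')^4$ in the exponent, whereas (3) has $(M')^2$. Lemma 2 justifies (3) for every $M'>0$.

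2. The proof gives more than is stated. Only the terms $t=0$ of the outer sums in (4) are needed. Moreover, (3) may be replaced by
$$n\ge\frac{(1+M')^2(16L)^{T+2}}{\varepsilon^2}\,\log\frac{(T+1)N^4}{\delta},$$
since this also makes the probability in Lemma 2 at most $\delta/(T+1)$.

3. Suppose the approximation spaces contain the optimal Q-functions. Take these as $(\tilde Q_t)$, and let $(Q_t)$ be the output of batch Q-learning. Then $s_t=m_t=0$, so the average value of the learned policy is within $12ML^{1/2}\varepsilon$ of the optimum.

**Lemma 2.** *Fix $t$. Outside an event of probability at most $N^4\exp\{-n\rho^2/(1+M')^2\}$, inequality (5) holds for all $Q_t,\tilde Q_t\in\mathcal Q_t$ and $Q_{t+1}\in\mathcal Q_{t+1}$. If $\rho\ge M'$, it holds for every training set.*

**Proof.** Write $R=R_t$. The functions $f=U_{t+1}-Q_t$ and $g=U_{t+1}-\tilde Q_t$ belong to $\mathcal F$. Hence $d_t\le\tilde d_t+2M'$ and $\tilde d_t\ge E(R+g)\ge ER-M'$. So (5) always holds if $\rho\ge M'$ or $ER\ge9M'$, and we may assume $\rho<M'$ and $ER<9M'$.

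*Reduction.* For any $f,g\in\mathcal F$ let $\ell=(R+f)^2-(R+g)^2$ and $\Delta=(f-g)^2$, and define
$$S=\sup_{f,g\in\mathcal F}\big\{E\ell-\tfrac19E\Delta-E_n\ell\big\}.$$
Suppose that $S\le144\rho^2$. The particular pair above has $E\Delta\le(d_t+\tilde d_t)^2$ and $E_n\ell\le s_t^2$, so (2) gives
$$(d_t+\tilde d_t)\cdot\frac{8d_t-10\tilde d_t}{9}=d_t^2-\tilde d_t^{\,2}-\tfrac19(d_t+\tilde d_t)^2\le(s_t+12\rho)^2 .$$
The second factor on the left is at most the first, and is therefore at most $s_t+12\rho$. This implies (5). It remains to bound $P(S>144\rho^2)$.

*Symmetrization.* Put $\theta=1/(72(1+M')^2)$ and
$$\phi=\ell-\tfrac1{18}\Delta=(f-g)\big(2R+\tfrac{17}{18}f+\tfrac{19}{18}g\big),$$
so that $\theta\phi^2\le\Delta/18$. Let $Z_{n+1},\ldots,Z_{2n}$ be an independent copy of the training set, and let $x_i=\theta[\phi(Z_{n+i})-\phi(Z_i)]$. Then
$$\log\cosh x_i\le x_i^2/2\le\tfrac{\theta}{18}[\Delta(Z_{n+i})+\Delta(Z_i)],$$
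and consequently
$$\theta\big[\ell(Z_{n+i})-\tfrac19\Delta(Z_{n+i})-\ell(Z_i)\big]=x_i-\tfrac{\theta}{18}[\Delta(Z_{n+i})+\Delta(Z_i)]\le x_i-\log\cosh x_i .$$
Sum over $i$ and apply Jensen's inequality to the average over the copy. With independent uniform signs $\sigma_i$, this gives
$$Ee^{n\theta S}\le E\sup_{f,g}\prod_{i=1}^n\frac{e^{x_i}}{\cosh x_i}=E\sup_{f,g}\prod_{i=1}^n\frac{e^{\sigma_ix_i}}{\cosh x_i}. \tag{6}$$
The equality holds because exchanging $Z_i$ and $Z_{n+i}$ preserves the joint law and changes the sign of $x_i$.

*Covering.* Fix the $2n$ trajectories. For each pair $(f,g)$, the last product in (6) has mean one over the signs. Let $w_j=R(Z_j)+M'$ and $W=\sum_{j=1}^{2n}w_j$. By Lemma A1, $\mathcal F$ splits into at most $N^2$ cells of diameter at most $4\alpha W$ for the distance $\sum_jw_j|f(Z_j)-f'(Z_j)|$. The pairs $(f,g)$ thus fall into at most $N^4$ cells.

At $Z_j$, both partial derivatives of $\phi$ in $(f,g)\in[-M',M']^2$ have absolute value at most $2w_j+\frac29M'\le\frac52w_j$. Two pairs in the same cell therefore have $\sum_i|x_i-x_i'|\le20\theta\alpha W$. Since $\pm x-\log\cosh x$ is 2-Lipschitz, their products differ by a factor of at most $e^{40\theta\alpha W}$. Summing over one representative from each cell yields
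$$Ee^{n\theta S}\le N^4Ee^{40\theta\alpha W}=N^4(Ee^Y)^{2n},\qquad Y=40\theta\alpha(R+M').$$
Here $0\le Y\le1$ because $\alpha<M'/32$. Hence
$$Ee^Y\le1+2EY\le1+800\theta\alpha M'\le e^{25\theta\rho^2}.$$
By Markov's inequality,
$$P(S>144\rho^2)\le N^4e^{(50-144)n\theta\rho^2}\le N^4\exp\{-n\rho^2/(1+M')^2\}.\qquad∎$$

**Proof of Theorem 1.** We may assume $\delta<1$. We may also assume $\rho\le1$, since otherwise $\varepsilon>T+1$ and (4) is trivial.

If $\rho\ge M'$, then (5) always holds. Otherwise $\rho(1+M')\le2M'$. By Lemma 2 and (3), the probability that (5) fails for some $t$ and some choice of functions is then at most
$$(T+1)N^4e^{-n\rho^4/(4(M')^2)}\le(T+1)\Big[Ne^{-n\rho^4/(32(M')^2)}\Big]^4\le\delta .$$
When (5) holds for all $t$, Lemma 1 with $\gamma_t=s_t+12\rho$ gives
$$\int|V_{\tilde\pi}-V_\pi|\,dF\le M\|V_{\tilde\pi}-V_\pi\|\le ML^{1/2}\sum_{i=0}^T\big(\tfrac78\big)^i(16L)^{i/2}\big(\tfrac52s_i+30\rho+\tfrac92m_i\big).$$
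Apply the Cauchy–Schwarz inequality to the terms in $s_i$, using $\sum_i(7/8)^{2i}\le64/15<(12/5)^2$. For the terms in $\rho$, use $\rho\sum_{i=0}^T(16L)^{i/2}\le\frac43\rho(16L)^{T/2}\le\varepsilon/12$. The right side is then at most
$$ML^{1/2}\Big\{6\Big[\sum_{i=0}^T(16L)^is_i^2\Big]^{1/2}+\tfrac52\varepsilon+\tfrac92\sum_{i=0}^T(16L)^{i/2}m_i\Big\},$$
which implies (4). ∎

## 6. Discussion

The original proof propagates error through time twice: once from the regressions to the Q-functions, and once from the Q-functions to the values. Lemma 1 does both in one recursion. No change of measure is needed, because (1) controls all actions at a history at once, and the result can be passed to the previous stage in the same norm.

Murphy's Theorem 2, which we have not reproved, obtains a sample size of order $\varepsilon^{-2}$, up to logarithms, for linear estimating equations under an eigenvalue condition. Remark 2 shows that her least squares bound holds at this order for any bounded approximation spaces whose covering numbers are polynomial in $1/\alpha$, uniformly in $n$. The dependence on the horizon remains exponential.

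## Appendix A

It is a familiar observation that uniform covering numbers also control weighted distances. For a fixed sample size this can be seen by repeating points.

**Lemma A1.** *Let $z_1,\ldots,z_k$ be trajectories, and let $w_1,\ldots,w_k$ be positive weights with sum $W$. Then $\mathcal F$ can be partitioned into at most $N_1(\alpha,\mathcal F,k)^2$ cells so that any $f,f'$ in the same cell satisfy*
$$\sum_jw_j|f(z_j)-f'(z_j)|\le4\alpha W .$$

**Proof.** List each $z_j$ exactly $\lceil kw_j/W\rceil$ times. The list has at most $2k$ entries. Pad it to length $2k$, split it into two halves, and take a minimal $\alpha$-cover of $\mathcal F$ on each half. Assign each $f$ to one ball containing it in each cover, and group together the functions assigned to the same two balls. For $f,f'$ in one group, the sum of $|f-f'|$ over each half is at most $2k\alpha$. Thus $\sum_j(kw_j/W)|f(z_j)-f'(z_j)|\le4k\alpha$. ∎
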